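# Nearly Tight Approximation Algorithms for Cosegmentation of Images

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cosegmentation energy of Mukherjee, Singh and Dyer, which adds the squared $L_2$ distance between two foreground histograms to a pair of Markov Random Field (MRF) energies. They obtained a 5-approximation when a half-integral LP solution satisfies certain inequalities in every histogram bin. We give guarantees that need no condition on the LP solution. Consider two square, four-connected images of $n$ pixels each, with $\beta$ bins, nonnegative data costs, and smoothness weights in $[W/\kappa,W]$. For every integer $k\ge1$ we obtain the factor $1+24\kappa\sqrt{\beta/k}$ in time $n^{O(k)}$, and in polynomial time we obtain additive error $12W\sqrt{\beta n}$. Unless P = NP, the additive error is optimal up to a constant, and no polynomial-time algorithm attains the factor $\kappa\beta^{1/2-\epsilon}$. Under the Exponential Time Hypothesis, the running time cannot be reduced to $n^{O(k^{1-\epsilon})}$. Finally, under the original inequalities, we lower the factor 5 to $169/160$.

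## 1. Introduction

In cosegmentation, two images are segmented together so that their foregrounds look alike. Rother et al. [2] expressed this by penalizing the $L_1$ distance between the foreground histograms. Mukherjee, Singh and Dyer [1] used the squared $L_2$ distance instead, and observed that the linearized model has half-integral optimal solutions. Their main approximation result [1, Theorem 2] rounds such a solution within a factor of 5. It requires that, in each bin, one image has at least $\alpha=3$ times as many variables equal to 1 as the other, and that each image has at least $\alpha$ times as many 1's as $\frac12$'s. It therefore does not cover a bin in which the two foregrounds are nonempty and nearly equal, which is the outcome that the model rewards.

Later work changed either the model or the solver. Hochbaum and Singh [3] replaced the penalty by a reward, and the resulting energy is minimized by one maximum flow. Vicente et al. [4] compared these models using dual decomposition. Convex and Lagrangian methods for histogram terms and other linear statistics appear in [5; 7; 8]. The closest approximation algorithm we know is that of Lim, Jung and Kohli [6], who handle a single label count by splitting the grid into blocks. A single count is also closely related to minimum bisection, which has an $O(\log n)$-approximation in general graphs [9] and a bicriteria approximation scheme in planar graphs [10]. Methods that pass to trees [9] or to graphs of small treewidth [11] suggest a dynamic program with one counter per bin, but its table is exponential in the number of bins. To our knowledge, the conditional result of [1] has not been improved for this energy when the number of bins is part of the input.

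In this paper we determine, nearly exactly, how well the energy can be approximated on square four-connected grids. Let each image have $n$ pixels, let there be $\beta$ bins, and let all costs be nonnegative. If the smoothness weights are at most $W$, we show that a compact relaxation can be rounded with additive loss $12W\sqrt{\beta n}$ (§3.1–§3.2). If the weights are also at least $W/\kappa$, we obtain the factor $1+24\kappa\sqrt{\beta/k}$ in time $n^{O(k)}$ (§3.3). This factor depends neither on the image size nor on the weight of the histogram term. In §3.4 we return to the hypothesis of [1], for arbitrary neighborhood graphs. We prove the factor $169/160$ for $\alpha=3$, and a constant factor for every $\alpha$ above the golden ratio. In §4 we give conditional lower bounds that nearly match the bounds of §3.2–§3.3. We also show that below the golden ratio no finite factor is possible unless P = NP, when zero weights are allowed.

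The rounding combines three known ideas: shifted grids [12], the Shapley–Folkman principle that $\beta$ linear constraints leave at most $\beta$ blocks fractional [13], and repeated partial rounding with geometrically decreasing losses [14]. We make its loss depend on the distance from the fractional point to a binary one. A coarse guess of the optimal segmentation then turns this additive bound into a multiplicative one.

## 2. Histogram matching

Each image is an $m\times m$ grid of $n=m^2$ pixels. Let $V$ be the set of all $2n$ pixels, and write $p\sim q$ for horizontal or vertical neighbors in the same image. Each such edge has a weight $w_{pq}\in[0,W]$. When all weights are positive, $\kappa$ denotes the ratio of the largest to the smallest. A pixel $p$ has data costs $D_p(0),D_p(1)\ge0$ for background and foreground. All inputs are rational.

The bins $H_1,\dots,H_\beta$ partition $V$, and $H_b^i$ is the part of $H_b$ in image $i$. For $x\in[0,1]^V$, the mismatch in bin $b$ and the MRF energy are

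$$s_b(x)=\sum_{p\in H_b^1}x_p-\sum_{p\in H_b^2}x_p,$$

$$M(x)=\sum_{p\sim q}w_{pq}|x_p-x_q|+\sum_p\big(D_p(1)x_p+D_p(0)(1-x_p)\big).$$

Given $\lambda\ge0$, the problem of [1] is to minimize

$$E(X)=M(X)+\lambda\sum_{b=1}^{\beta}s_b(X)^2,\qquad X\in\{0,1\}^V. \tag{1}$$

We write OPT for the minimum. An edge is *cut* by $X$ if its ends have different labels, and $P(X)$ is the number of cut edges.

For $\theta\in(0,1)$, the *threshold labeling* $x^\theta$ assigns 1 to exactly those pixels with $x_p>\theta$. For uniformly random $\theta$, we have the standard identities

$$\mathbb E\,x^\theta=x,\qquad \mathbb E\,|x^\theta_p-x^\theta_q|=|x_p-x_q|,\qquad \mathbb E\,M(x^\theta)=M(x). \tag{2}$$

## 3. Interpolated model

The relaxation of [1] has an auxiliary variable for each pair of pixels in a bin. Eliminating these variables gives the objective

$$E^\circ(x)=M(x)+\lambda\sum_bT_b(x),\qquad x\in[0,1]^V,$$

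$$T_b(x)=\sum_{i=1}^2\sum_{p,q\in H_b^i}(x_p+x_q-1)_+-2\sum_{p\in H_b^1}\sum_{q\in H_b^2}\min(x_p,x_q). \tag{3}$$

Here $t_+=\max(t,0)$. Pairs are ordered and $p=q$ is allowed, so that $T_b=s_b^2$ on binary vectors. Let $O^*$ be the minimum of $E^\circ$.

We mostly use a different relaxation. Let

$$\psi(s)=\max_{j\in\mathbb Z}\big((2j+1)s-j(j+1)\big).$$

This convex function interpolates $s^2$ linearly between consecutive integers, so $\psi(s)\ge s^2$. Define

$$\bar E(x)=M(x)+\lambda\sum_b\psi(s_b(x)),\qquad x\in[0,1]^V. \tag{4}$$

Only $|j|\le n$ matters, so minimizing $\bar E$ is a linear program of polynomial size. Let $\bar O$ be its value.

### 3.1. Properties of the relaxation in (4)

**Lemma 1.** *(a) $O^*\le\bar O\le\mathrm{OPT}$.*

*(b) Given an affine function $G$ and $x\in[0,1]^V$, we can find in polynomial time a binary $X$ with*
$$G(X)+\lambda\sum_b s_b(X)^2\le G(x)+\lambda\sum_b\psi(s_b(x)).$$

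*Proof:* Consider the polytope
$$\Pi=\{u\in[0,1]^V:\ \lfloor s_b(x)\rfloor\le s_b(u)\le\lceil s_b(x)\rceil\ \text{ for all }b\},$$
which contains $x$. Each variable occurs in just one form $s_b$, with coefficient $\pm1$. Hence the constraint matrix is totally unimodular and the vertices of $\Pi$ are binary. Every function $\psi\circ s_b$ is affine on $\Pi$, so an optimal vertex proves (b).

For (a), write $x$ as a convex combination of vertices of $\Pi$. The function $T_b$ is convex and agrees with $\psi\circ s_b$ at these vertices. Thus $T_b(x)\le\psi(s_b(x))$ for every $x$, and $O^*\le\bar O$. Finally, $\bar E=E$ on binary vectors. □

### 3.2. Rounding and approximation

We measure the distance from $x$ to the nearest binary vector by
$$\mu(x)=\sum_p\min(x_p,1-x_p).$$
The next lemma confines the fractional values to a few blocks without changing any mismatch.

**Lemma 2.** *Given $x\in[0,1]^V$ and an integer $t\ge1$, each of the following can be found in polynomial time.*

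*(a) A vector $x'\in[0,1]^V$ with $s_b(x')=s_b(x)$ for all $b$, such that*
$$M(x')\le M(x)+4W\mu(x)/t\qquad\text{and}\qquad\mu(x')\le\beta t^2/2.$$

*(b) A binary $X$ with $E(X)\le\bar E(x)+4W\mu(x)$.*

*Proof:* Let $z$ be a binary vector nearest to $x$. The function $y_p(u)=|u_p-z_p|$ is affine on $[0,1]^V$, and $\sum_py_p(x)=\mu(x)$. For each edge define the affine function

$$g_{pq}(u)=\begin{cases}y_p(u)+y_q(u)&\text{if }z_p=z_q,\\ 1&\text{otherwise.}\end{cases}$$

By the triangle inequality, $|u_p-u_q|\le g_{pq}(u)$ for all $u\in[0,1]^V$, and
$$g_{pq}(x)\le|x_p-x_q|+y_p(x)+y_q(x).$$

For $a\in\{0,\dots,t-1\}$, separate row $i$ from row $i+1$, and column $i$ from column $i+1$, whenever $i\equiv a\pmod t$. This divides both images into blocks of at most $t^2$ pixels. Each edge joins different blocks for exactly one $a$, and each pixel has at most four neighbors. So we can choose $a$ such that the sum of $y_p(x)+y_q(x)$ over the edges between blocks is at most $4\mu(x)/t$.

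Obtain $G$ from $M$ by replacing $|u_p-u_q|$ with $g_{pq}(u)$ on the edges between blocks. Then

$$M(u)\le G(u)\ \text{ for all }u,\qquad G(x)\le M(x)+4W\mu(x)/t. \tag{5}$$

For $t=1$ the function $G$ is affine, so (b) follows from (5) and Lemma 1(b).

For (a), write $G=\sum_QG_Q$, where $G_Q$ depends only on the pixels of block $Q$. Each $G_Q$ is an affine function plus a nonnegative combination of terms $|u_p-u_q|$. Introduce a variable $\pi_{Q,Y}\ge0$ for each of the at most $|Q|+1$ distinct threshold labelings $Y$ of $x$ on $Q$. Let $x'$ equal $\sum_Y\pi_{Q,Y}Y$ on $Q$, and solve

$$\min\sum_{Q,Y}\pi_{Q,Y}G_Q(Y)\quad\text{s.t.}\quad\sum_Y\pi_{Q,Y}=1\ \ \forall Q,\qquad s_b(x')=s_b(x)\ \ \forall b. \tag{6}$$

By (2), this program has a feasible solution of value $G(x)$. Take an optimal basic solution. Convexity of the functions $G_Q$ gives $G(x')\le G(x)$, and (5) gives the bound on $M(x')$.

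The number of positive variables is at most the number of blocks plus $\beta$, and every block has at least one. Therefore $x'$ is binary outside at most $\beta$ blocks, and $\mu(x')\le\beta t^2/2$. □

**Theorem 1.** *Given rational $x\in[0,1]^V$, we can find in deterministic polynomial time a binary $X$ with*
$$E(X)\le\bar E(x)+12W\sqrt{\beta\,\mu(x)}.$$

*Proof:* Write $\mu=\mu(x)$. If $\mu\le4\beta$, Lemma 2(b) loses at most $4W\mu\le8W\sqrt{\beta\mu}$.

Otherwise, choose a power of two $t_0\ge2$ such that $\tau=t_0\sqrt{\beta/\mu}$ lies in $[\frac12,1)$. Apply Lemma 2(a) successively with $t=t_0,t_0/2,\dots,2$. Finish with Lemma 2(b), which we count as the stage $t=1$.

The first stage increases $\bar E$ by at most $4W\mu/t_0$. A later stage $t$ starts from a vector whose distance to a binary one is at most $\beta(2t)^2/2$, so it increases $\bar E$ by at most $8W\beta t$. The total increase is at most

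$$\frac{4W\mu}{t_0}+8W\beta t_0=W\sqrt{\beta\mu}\left(\frac4\tau+8\tau\right)\le12W\sqrt{\beta\mu}.$$

At every stage, the constraint matrix of (6) has integer entries of absolute value at most $n$. Its right-hand sides are 1 and the original values $s_b(x)$. Hence all intermediate vectors have bit length bounded by one fixed polynomial in the input length. □

Since $\mu(x)\le n$, rounding an optimal solution of (4) gives the following.

**Corollary 1.** *We can find in polynomial time a labeling with $E(X)\le\bar O+12W\sqrt{\beta n}$. In particular, $E(X)\le\mathrm{OPT}+12W\sqrt{\beta n}$.*

### 3.3. An approximation factor with no condition on the LP solution

To obtain a multiplicative bound, we restrict (4) to points that are close to a binary vector. The appropriate vector will come from a small family of coarse labelings.

**Definition 1 (Coarse labeling).** *For $1\le\ell\le m$, split $\{1,\dots,m\}$ into consecutive intervals of length $\ell$, except that the last has length in $[\ell,2\ell)$. The products of two intervals divide each image into tiles. A labeling is $k$-coarse if, for some $\ell$, it is constant on tiles and gives different labels to at most $k$ pairs of tiles that share a side.*

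Such a labeling is determined by $\ell$, the differing pairs, and the label of one corner tile in each image. So there are at most $4m(4n+1)^k$ of them, and they can be listed in time $n^{O(k)}$.

**Lemma 3.** *For every binary $Y$ and integer $k\ge1$, some $k$-coarse labeling $z$ satisfies $\|Y-z\|_1\le4P(Y)^2/k$.*

*Proof:* Write $P=P(Y)$. If $P\le k$, take $z=Y$ and $\ell=1$. If $P>km$, take $z=0$, whose distance from $Y$ is at most $2m^2\le4P^2/k$. In the remaining case let $\ell=\lceil P/k\rceil$, so that $\ell\le m$ and $\ell\le2P/k$.

Treat each image as follows. From each interval $I$ of rows, select the row $i_I$ with the fewest cut horizontal edges. From each interval $J$ of columns, select the column $j_J$ with the fewest cut vertical edges. Over both images, the selected rows and columns contain at most $P/\ell\le k$ cut edges.

Give the whole tile $I\times J$ the label that $Y$ has at $(i_I,j_J)$, and call the result $z$. If two adjacent tiles get different labels, the segment of a selected row or column that joins their representatives contains a cut edge. These segments are edge-disjoint, so $z$ is $k$-coarse.

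Join each pixel $(i,j)\in I\times J$ to its representative, first along row $i$ to $(i,j_J)$ and then along column $j_J$. If $Y$ and $z$ differ at $(i,j)$, this path contains a cut edge. A horizontal edge lies on at most $2\ell$ of the paths. A vertical edge in column $j_J$ lies on at most $2\ell|J|$ of them, and this column contains at most a $1/|J|$ fraction of the cut vertical edges in the columns of $J$. Summing over the cut edges gives $\|Y-z\|_1\le2\ell P\le4P^2/k$. □

We can now state the main result.

**Theorem 2.** *For every integer $k\ge1$, a deterministic algorithm, running in time $n^{O(k)}$ times a polynomial in the input length, finds a labeling $X$ with*
$$E(X)\le E(Y)+24W\sqrt{\beta/k}\;P(Y)\qquad\text{for every }Y\in\{0,1\}^V.$$
*If all smoothness weights are positive, then*
$$E(X)\le\Big(1+24\kappa\sqrt{\beta/k}\Big)\,\mathrm{OPT}.$$

*Proof:* For every $k$-coarse $z$ and every $R\in\{0,\dots,2n\}$, minimize $\bar E(x)$ over $x\in[0,1]^V$ subject to $\|x-z\|_1\le R$. This constraint is linear because $z$ is binary. Round each solution by Theorem 1, and return the best labeling.

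Fix $Y$. Consider the run with $z$ from Lemma 3 and $R=\|Y-z\|_1$. Since $Y$ is feasible, the solution $x$ of this run satisfies $\bar E(x)\le E(Y)$ and $\mu(x)\le R\le4P(Y)^2/k$. Theorem 1 gives the first bound.

For the second, take $W$ to be the largest weight and $Y$ to be optimal. All terms of $E$ are nonnegative, so $(W/\kappa)P(Y)\le\mathrm{OPT}$. □

In particular, for each fixed $\epsilon>0$ the factor $1+\epsilon\kappa\sqrt\beta$ is attained in polynomial time. The proofs of Theorems 1 and 2 use only that the penalty is convex and nonnegative. They therefore also hold for the $L_1$ penalty of [2], with $\psi(s)=|s|$.

### 3.4. Half-integral solutions

In this subsection the neighborhood graphs and their nonnegative weights are arbitrary. The function $E^\circ$ has a minimizer $x^\circ\in\{0,\frac12,1\}^V$, which can be found in polynomial time [1; 15]. For a given bin, let $a_i$ and $d_i$ count the entries of $x^\circ$ in $H_b^i$ that equal $1$ and $\frac12$, respectively. We assume that each bin satisfies, possibly after exchanging the roles of the images for that bin,

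$$a_1\ge\alpha a_2,\qquad a_1\ge\alpha d_1,\qquad a_2\ge\alpha d_2. \tag{7}$$

Theorem 2 of [1] assumes (7) with $\alpha=3$, together with $d_1\ge d_2$, and states the bound $5\,O^*$.

We need the persistency property of Hammer, Hansen and Simeone [15]. We include a proof for the formulation (3).

**Lemma 4.** *Some optimal labeling agrees with $x^\circ$ wherever $x^\circ$ is integral.*

*Proof:* Let $F=\{p:x^\circ_p=\frac12\}$ and let $X$ be an optimal labeling. Let $X'$ equal $X$ on $F$ and $x^\circ$ elsewhere, and put $u=x^\circ+(X-X')/2\in[0,1]^V$. We claim that every term $f$ of $E^\circ$ satisfies
$$f(u)-f(x^\circ)\le\tfrac12\big(f(X)-f(X')\big).$$

If no variable of $f$ is in $F$, this is convexity. If all its variables are in $F$, both sides vanish. Otherwise $f$ has variables $p\notin F$ and $q\in F$. Both sides vanish again unless $X_p\ne x^\circ_p$, in which case $u_p=u_q=\frac12$. Up to a nonnegative coefficient, the possibilities are as follows.

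| term | $x^\circ_p$ | left side | right side |
|---|---|---|---|
| $\lvert x_p-x_q\rvert$ | 0 or 1 | $-1/2$ | $\pm1/2$ |
| $(x_p+x_q-1)_+$ | 0 | $0$ | $X_q/2$ |
| $(x_p+x_q-1)_+$ | 1 | $-1/2$ | $-X_q/2$ |
| $-\min(x_p,x_q)$ | 0 | $-1/2$ | $-X_q/2$ |
| $-\min(x_p,x_q)$ | 1 | $0$ | $X_q/2$ |

This proves the claim. Summing over the terms gives $0\le E^\circ(u)-E^\circ(x^\circ)\le\frac12(E(X)-E(X'))$, so $X'$ is optimal. □

**Theorem 3.** *Let $\alpha>(1+\sqrt5)/2$, and suppose that $x^\circ$ satisfies (7) in every bin. Given $x^\circ$, we can find in polynomial time a labeling $X$ with both*

$$E(X)\le\left(1+\frac{\alpha^2}{4(\alpha^2-1)(\alpha^2-\alpha-1)}\right)\mathrm{OPT}$$

*and*

$$E(X)\le\left(1+\frac{\alpha^2+1}{2\alpha^2(\alpha^2-\alpha-1)}\right)O^*.$$

*For $\alpha=3$ the bounds are $\frac{169}{160}\,\mathrm{OPT}$ and $\frac{10}{9}\,O^*$.*

*Proof:* Let $x$ minimize $\bar E$ among the vectors that agree with $x^\circ$ on its integral entries. By Lemma 4, $\bar E(x)\le\mathrm{OPT}$. We return the best threshold labeling of $x$ or of $x^\circ$. By (2), random thresholding preserves the nonnegative MRF part in expectation, so it suffices to treat each bin separately.

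Fix a bin, oriented as in (7). If $a_1=0$, all four counts vanish and the bin contributes nothing. Otherwise put $\Delta=a_1-a_2$ and $\eta=1-\alpha^{-1}-\alpha^{-2}>0$. Then

$$\Delta\ge(1-\alpha^{-1})a_1,\qquad d_1\le\alpha^{-1}a_1,\qquad d_2\le\alpha^{-2}a_1,\qquad\Delta-d_2\ge\eta a_1. \tag{8}$$

**Thresholding $x$.** The mismatch is $S=s_b(x^\theta)=\Delta+\nu_1(\theta)-\nu_2(\theta)$, where $\nu_i(\theta)\in[0,d_i]$ is nonincreasing in $\theta$. Since $\nu_1$ and $\nu_2$ move in the same direction, any two values of $S$ differ by at most $\max(d_1,d_2)\le a_1/\alpha$. The least value $L$ of $S$ is at least $\eta a_1$. Hence $S\in[L,\rho L]$, where
$$\rho=1+\frac1{\alpha\eta}=\frac{\alpha^2-1}{\alpha^2-\alpha-1}.$$

Let $\sigma=\mathbb ES=s_b(x)$. As in the proof of Kantorovich's inequality, $(S-L)(\rho L-S)\ge0$ gives

$$\mathbb ES^2\le(1+\rho)L\sigma-\rho L^2\le\frac{(1+\rho)^2}{4\rho}\,\sigma^2\le\left(1+\frac{(\rho-1)^2}{4\rho}\right)\psi(\sigma).$$

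Substituting the value of $\rho$ proves the first bound.

**Thresholding $x^\circ$.** Counting the ordered pairs in (3) gives

$$T_b(x^\circ)=\sum_i(a_i^2+a_id_i)-(2a_1a_2+a_1d_2+a_2d_1+d_1d_2)=(\Delta+d_1)(\Delta-d_2).$$

The mismatch of a threshold labeling is $\Delta$ or $\Delta+d_1-d_2$, each with probability $\frac12$. Its expected square is therefore $T_b(x^\circ)+\frac12(d_1^2+d_2^2)$.

Scale the counts so that $a_1=1$. For $0\le d_1\le\alpha^{-1}$,
$$d_1^2+\alpha^{-4}\le(\alpha^{-2}+\alpha^{-4})(1-\alpha^{-1}+d_1).$$
Indeed, the left side is convex, the right side is affine, equality holds at $d_1=\alpha^{-1}$, and the case $d_1=0$ follows from $\eta>0$. With (8) this yields

$$\frac{d_1^2+d_2^2}{2(\Delta+d_1)(\Delta-d_2)}\le\frac{\alpha^{-2}+\alpha^{-4}}{2\eta}=\frac{\alpha^2+1}{2\alpha^2(\alpha^2-\alpha-1)},$$

which proves the second bound. □

## 4. Hardness results

We use Dinur's PCP theorem [16], combined with the standard reduction to bounded occurrences [17]. It provides constants $\gamma>0$ and $B_0$ and a polynomial-time map with the following properties. A 3-CNF formula with $N$ clauses is mapped to one with $C\le N(\log N)^{O(1)}$ clauses, in which each variable occurs at most $B_0$ times. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment falsifies at least $\gamma C$ of the new clauses.

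We convert the new formula into equations over $\{0,1\}$. For each variable $v$, introduce unknowns $v,\bar v$ and the equation $v+\bar v=1$. For each clause, require that its literals and two fresh unknowns sum to 3. This gives $K\le8C$ unknowns and $K/2$ equations. Each equation $e$ sets a sum of at most five unknowns equal to some $c_e\in\{1,3\}$, and each unknown occurs in at most $B=B_0+1$ equations.

A satisfying assignment extends to a solution of the equations. Conversely, each violated equation accounts for at most $B_0$ falsified clauses. So in the unsatisfiable case every assignment violates at least $\delta K$ equations, where $\delta=\gamma/(8B_0)$. Put $c=\delta/(20B)$, which is an absolute constant.

**Lemma 5.** *Given this system, an integer $r\ge1$ and a rational $W\ge1$, we can construct in polynomial time (with $r$ in unary) an instance with $\beta=Kr^2/2+1$ and $n=O(\beta)$. Its smoothness weights are in $\{1,W\}$, its data costs are in $\{0,W\}$, and $\lambda=W$. If the formula is satisfiable, then $\mathrm{OPT}\le4\sqrt{Kn}$. Otherwise $\mathrm{OPT}\ge cW\sqrt{\beta n}$.*

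*Proof:* The instance contains $r^2$ copies of the system. They are placed so that the boundary is short when all copies use the same solution.

Let $g=\lceil\sqrt K\rceil$, $h=B$ and $m=grh$. Divide image 1 into $g^2$ squares of side $rh$, and assign one square to each unknown $v$. Divide that square into cells $(v,j)$ of side $h$, for $1\le j\le r^2$. In each cell $(v,j)$, reserve a different column for each equation that contains $v$.

For each equation $e$ and each $j$, create a bin $(e,j)$. In image 1 it consists of the columns reserved for $e$ in the cells $(v,j)$. In image 2 it consists of $c_eh$ pixels, called *anchors*. The anchors of all bins are the first $A=r^2h\sum_ec_e\le n$ pixels of image 2 in raster order. All remaining pixels of both images form one more bin.

An anchor pays $W$ for the background label, and all other data costs are zero. Edges inside a cell have weight $W$, and all other edges have weight 1.

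**Satisfiable case.** Label each assigned square by the value of its unknown in a solution, and label the unused squares 0. Let $N_1$ be the number of foreground pixels in image 1. Exactly $A$ of them lie in reserved columns. In image 2, label the first $N_1$ pixels in raster order as foreground. Then every mismatch is zero and no data cost is paid. All cut edges have weight 1, and there are at most $2(g-1)m+(m+1)\le2gm\le4\sqrt{Kn}$ of them.

**Unsatisfiable case.** Fix any labeling. Call a cell *broken* if it contains at least $h/10$ cut edges. An unbroken cell has a monochromatic column, whose label we call the value of the cell. Every row of the cell without a cut edge has this label. So each column of the cell has fewer than $h/10$ pixels of the other label.

Fix $j$, let $f$ be the number of broken cells $(v,j)$, and give these cells arbitrary values. The values of the cells $(v,j)$ violate at least $\delta K$ equations. At least $\delta K-Bf$ of these involve no broken cell.

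For such an equation $e$, let $S$ be the number of foreground pixels of bin $(e,j)$ in image 1. Then $|S-c_eh|\ge h-5h/10=h/2$. If $u$ anchors of this bin are background, its data and histogram costs total
$$Wu+W(S-c_eh+u)^2\ge Wu+W|S-c_eh+u|\ge Wh/2.$$

The cells and bins with index $j$ therefore cost at least
$$Wh\left(\frac f{10}+\frac{(\delta K-Bf)_+}{2}\right)\ge\frac{\delta WhK}{10B}.$$
Different indices $j$ use disjoint terms of $E$, so the energy is at least $2cWKr^2h$. Since $\beta\le Kr^2$ and $n\le4Kr^2h^2$, this is at least $cW\sqrt{\beta n}$. □

**Theorem 4.** *Fix a rational $\kappa\ge1$ and $\epsilon\in(0,\frac12)$. The following hold for square four-connected images with smoothness weights in $\{1,\kappa\}$, data costs in $\{0,\kappa\}$ and $\lambda=W=\kappa$.*

*(a) It is NP-hard to find a labeling of energy at most $\mathrm{OPT}+\frac c2W\sqrt{\beta n}$.*

*(b) It is NP-hard to approximate $\mathrm{OPT}$ within a factor of $\kappa\beta^{1/2-\epsilon}$.*

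*(c) Assume the Exponential Time Hypothesis, and fix $\Gamma\ge1$. No algorithm that receives an instance and an integer $k\le\beta$ attains the factor $\Gamma\kappa\sqrt{\beta/k}$ in time $n^{O(k^{1-\epsilon})}$.*

*Proof:* Apply Lemma 5 with $W=\kappa$.

For (a), take $r\ge12/c$. Then $4\sqrt{Kn}<\frac c2W\sqrt{\beta n}$, so such a labeling distinguishes the two cases.

The ratio between the two bounds of Lemma 5 is $\frac c4\kappa\sqrt{\beta/K}$. For (b), take $r=K^{\lceil1/\epsilon\rceil}$. Then $\beta^\epsilon\ge K^2$, and for large $K$ this ratio exceeds $\kappa\beta^{1/2-\epsilon}$.

For (c), take $k=\lceil(5\Gamma/c)^2\rceil K$, and take $r$ to be a constant large enough that $\beta\ge k$. The factor $\Gamma\kappa\sqrt{\beta/k}$ is then smaller than the ratio above. Also $n=O(K)$. The algorithm would decide a formula with $N$ clauses in time $2^{O(K^{1-\epsilon}\log K)}=2^{o(N)}$. By the sparsification lemma [18], this contradicts the hypothesis. □

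For $k\le\beta$, the factor in Theorem 2 is at most $25\kappa\sqrt{\beta/k}$, so part (c) applies to it. Our last result shows that the golden ratio in Theorem 3 cannot be replaced by a smaller number.

**Theorem 5.** *Fix $0<\alpha<(1+\sqrt5)/2$. Consider grid instances, with zero weights allowed, in which $E^\circ$ has a unique minimizer, and this minimizer is half-integral and satisfies (7) and $d_1=d_2$ in every bin. It is NP-hard to decide whether $\mathrm{OPT}=0$ for these instances. Hence they admit no polynomial-time approximation within any finite factor unless P = NP.*

*Proof:* For an integer $d\ge5$, let $a_2=\lceil\alpha d\rceil$ and $a_1=a_2+d-1$. As $d$ grows, $a_1/a_2$ tends to $1+1/\alpha>\alpha$. So we can fix $d$ such that (7) holds with $d_1=d_2=d$.

We reduce from positive 1-in-3 SAT [19], with $\lambda=1$. Each clause gets a bin that contains, in image $i$, $d$ free pixels and $a_i$ pixels pinned to the foreground. All other pixels are pinned to the background and form one extra bin.

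Pinning means a data cost of $4n+5$ for the wrong label, and all other data costs are zero. The pinning cost exceeds the slope of all the other terms of $E^\circ$ together in any one coordinate. So every minimizer of $E^\circ$ respects the pins.

The free pixels are divided into groups:

- Each variable has a group in image 1, with one pixel from the bin of each clause that contains it.
- The other $d-3$ free pixels of a clause in image 1 form a group.
- The $d$ free pixels of a clause in image 2 form a group.

Place each group consecutively in a row, and join it by edges of weight 1. All other edges have weight 0. A grid of polynomial size suffices.

For a clause bin, let $\nu_i$ be the sum of its free entries in image $i$. With the pins respected, its mismatch is $d-1+\nu_1-\nu_2$. A labeling has zero energy exactly when it respects the pins, is constant on each group, and satisfies $\nu_1+(d-\nu_2)=1$ for each clause. Since $d-3\ge2$, this equation forces the clause's own group in image 1 to be background and its group in image 2 to be foreground. It then says that exactly one variable of the clause is true. Thus $\mathrm{OPT}=0$ if and only if the formula has a 1-in-3 assignment.

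It remains to find the minimizer of $E^\circ$. With the pins respected, the pairs in (3) that involve a pinned pixel contribute $(d-1)^2+2(d-1)(\nu_1-\nu_2)$ to a clause bin. Put $\xi=1/(2d)$. For pairs of free pixels, use $t_+\ge\xi t$ in image 1, use $t_+\ge(1-\xi)t$ in image 2, and use $\min(x_p,x_q)\le(1-\xi)x_p+\xi x_q$ for $p$ in image 1 and $q$ in image 2. This gives

$$\begin{aligned}T_b(x)\ge{}&(d-1)^2+2(d-1)(\nu_1-\nu_2)+\xi(2d\nu_1-d^2)\\&+(1-\xi)(2d\nu_2-d^2)-2d\big((1-\xi)\nu_1+\xi\nu_2\big)\\={}&(d-1)^2-d^2.\end{aligned}$$

Equality holds when all free entries are $\frac12$, and the pairs with $p=q$ show that it holds only then. The MRF energy and the term of the extra bin vanish at this point, so it is the unique minimizer. The clause bins satisfy (7) by the choice of $d$, and all four counts of the extra bin are zero. □

## 5. Conclusions

On square four-connected images, the cosegmentation energy of [1] can be approximated with no assumption on the LP solution. With nonnegative data costs and positive smoothness weights, the factor is $O(\kappa\sqrt\beta)$ in polynomial time. With weights in $[0,W]$, the additive error is $O(W\sqrt{\beta n})$. Unless P = NP, the first bound is tight up to a factor $\beta^\epsilon$ and the second up to a constant. Under the hypothesis of [1], the factor 5 improves to $169/160$. We do not know whether this last constant is optimal, and the case where $\alpha$ equals the golden ratio remains open. All our bounds are worst-case, and we have not evaluated the algorithms experimentally.
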